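\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Proj}{\mathcal{P}}

\title{A Short Proof of the $1-1/e$ Guarantee\\ for Adaptive Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ioannidis and Yeh gave a distributed algorithm for placing content in a network of caches, where requests follow fixed simple paths and arrive as Poisson processes of unknown constant rates. They showed that, with step sizes $\Theta(1/\sqrt{k})$, its expected caching gain is asymptotically at least $1-1/e$ times the optimum. We give a self-contained proof, less than a page long, for the same algorithm and under the same assumptions. The error in period $k$ is $O(1/\sqrt{k})$. The proof uses no concave relaxation, no subgradients, and no convergence theorem. It attaches to each hop of each request a number that obeys two linear inequalities, and averages these inequalities over time. We also show that the guarantee has to be read as a bound on the lower limit: for some networks and admissible step sizes, the expected gain does not converge.
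\end{abstract}

\section{Introduction}\label{sec:intro}
In a \emph{caching network}, every node has room for a few content items, and each item is kept permanently at certain designated sources. A request travels toward a source along a given path, and is answered by the first node that holds the item. The routing cost saved by such early answers is the \emph{caching gain}. Choosing cache contents to maximize this gain is a basic problem in content delivery and information-centric networks, and it is NP-hard even when the demand is known~\cite{femto}.

In practice the demand is unknown, and each node sees only the messages that pass through it. Ioannidis and Yeh~\cite{IY} designed an algorithm for this setting, \emph{projected gradient ascent}. Their main result~\cite[Theorem~4]{IY} is that it attains a $1-1/e$ fraction of the optimal gain, asymptotically and in expectation. Their proof, like the later analyses of such algorithms that we know, goes through a second optimization problem. One introduces a concave function that approximates the gain, identifies the nodes' measurements as its stochastic subgradients, proves that it is asymptotically maximized, and translates the conclusion back to the gain.

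We show that this second problem can be left out. Working in the model of~\cite{IY}, with fixed simple paths and Poisson demand of constant rates, we establish the following.
\begin{itemize}
\item We prove the guarantee directly, for the unmodified algorithm (Theorem~\ref{thm:main}). The proof gives an explicit error bound in every period, which is $O(1/\sqrt{k})$ for step sizes $\Theta(1/\sqrt{k})$. Beyond elementary calculus and probability, it needs only the fact that projecting onto a closed convex set does not increase the distance to any point of that set.
\item The guarantee is printed in~\cite{IY} as a bound on a limit. We give a three-node network and step sizes $\Theta(1/\sqrt{k})$ for which this limit does not exist (Theorem~\ref{thm:nolimit}). The lower limit in Theorem~\ref{thm:main} is therefore the correct general form. This example plays no part in the proof of the guarantee.
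\end{itemize}

The argument starts from the optimal gain and subtracts the expected push of the algorithm toward an optimal allocation. The push is small on average, because the distance to that allocation is bounded. What remains splits into one \emph{credit} per hop. A credit is at most $1$, and at most the fractional number of copies stored before its hop. Both bounds are linear, so they survive the algorithm's time averaging, and together they force the hop to be avoided with probability at least $1-1/e$ times its average credit.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. The algorithm and the proof are in Section~\ref{sec:adaptive}, and Section~\ref{sec:conclusions} concludes. The example is in the appendix.

\section{Related Work}\label{sec:related}
The concave relaxation used in~\cite{IY} comes from the linear programs of Goemans and Williamson~\cite{GW} and of Ageev and Sviridenko~\cite{AS}. Shanmugam et al.~\cite{femto} applied it to offline caching. The analysis of~\cite{IY} combines a two-sided comparison between the relaxation and the gain, a description of its subgradients, a quoted theorem on stochastic approximation, and a rounding scheme verified through three lemmas. Relaxations of the same kind underlie the extensions to joint routing and caching~\cite{IY2} and to a network-wide storage budget~\cite{Mai}.

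The closest later work is that of Karimi et al.~\cite{Karimi}, who treat weighted coverage functions. They compare the objective with its relaxation, quote the convergence rate of stochastic subgradient ascent, and round centrally. Si Salem et al.~\cite{SiSalem} turn this plan into a general reduction to online convex optimization. The shortest proof of the theorem that we can assemble from the literature follows these two papers, with systematic sampling as the rounding step. We compare against that proof in Section~\ref{sec:compare}. Li et al.~\cite{Li} obtain sublinear $(1-1/e)$-regret in caching networks under adversarial demand, but with a different algorithm.

Three of our ingredients are borrowed. The rounding in Lemma~\ref{lem:round} is Madow's systematic sampling~\cite{Madow}. It appears in caching in the placement policy of B{\l}aszczyszyn and Giovanidis~\cite{BG}, and under Madow's name in~\cite{LeadCache,Mhaisen}. The estimate that produces the constant $1-1/e$ is the usual one from randomized rounding~\cite{GW}, and our two inequalities on credits are the coverage constraints of the linear programs in~\cite{GW,AS}. The telescoping of squared distances is the standard step in analyses of gradient methods~\cite{Zinkevich,NJLS}.

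The general idea of bounding an approximation gap by a term linear in the displacement to the optimum is also known; see Hassani et al.~\cite{Hassani} and Pedramfar and Aggarwal~\cite{PA}. Our contribution to the proof is the choice of credits, which joins the borrowed ingredients without an intermediate objective.

\section{Model}\label{sec:model}
We use the model of~\cite{IY}, and regroup its objective by hops.

\subsection{Caches and Sources}
The network is a finite symmetric directed graph $G(V,E)$, and $\C$ is a finite catalog of items. Node $v$ has integer capacity $c_v$, and item $i$ has a set $\mathcal{S}_i\subseteq V$ of designated sources. Let
\[
\D_2^v=\Big\{y\in[0,1]^{\C}:\ \sum_{i\in\C}y_i=c_v,\ \ y_i=1\text{ whenever }v\in\mathcal{S}_i\Big\},
\qquad \D_1^v=\D_2^v\cap\{0,1\}^{\C}.
\]
These sets are assumed nonempty. An \emph{allocation} is a matrix $X=[x_{vi}]$ in $\D_1=\prod_v\D_1^v$, where $x_{vi}=1$ means that $v$ stores $i$. A \emph{state} is a matrix $Y=[y_{vi}]$ in the compact convex set $\D_2=\prod_v\D_2^v$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the entrywise Euclidean inner product and norm.

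\subsection{Requests and Routing Costs}
A request $(i,p)$ consists of an item $i$ and a simple path $p=(p_1,\dots,p_{|p|})$ whose last node, and no other, lies in $\mathcal{S}_i$. The requests in a set $\R$ arrive as independent Poisson processes with rates $\lambda_{(i,p)}$. The first node on $p$ that stores $i$ sends the item back along $p$. Moving an item over an edge $(u,v)$ costs $w_{uv}\ge0$. Messages travel instantaneously, and those that carry no item are free.

A \emph{hop} is a triple $a=(i,p,j)$ with $(i,p)\in\R$ and $1\le j<|p|$. It has rate $\lambda_a=\lambda_{(i,p)}$ and cost $w_a=w_{p_{j+1}p_j}$. Let $B_a$ be the matrix with ones in positions $(p_1,i),\dots,(p_j,i)$ and zeros elsewhere. The linear function
\[
s_a(Y)=\langle B_a,Y\rangle=y_{p_1i}+\dots+y_{p_ji}
\]
counts the copies of $i$, possibly fractional, that the request meets before this hop.

\subsection{The Caching Gain}
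An allocation $X$ saves the cost of hop $a$ exactly when $s_a(X)\ge1$. The caching gain is therefore
\begin{equation}\label{eq:gain}
F(X)=\sum_a\lambda_aw_a\,h_a(X),\qquad\text{where}\quad
h_a(X)=\id[s_a(X)\ge1]=1-\prod_{m=1}^{j}(1-x_{p_mi}).
\end{equation}
Throughout, $X^*$ is a maximizer of $F$ over $\D_1$.

\section{Distributed Adaptive Caching}\label{sec:adaptive}

\subsection{Algorithm Overview}\label{sec:alg}
We restate Algorithm~1 of~\cite{IY}. Time is divided into periods of length $T$, and deterministic step sizes $\gamma_k>0$ are given. In period $k$, node $v$ holds row $v$ of a state $Y^{(k)}$; the initial state $Y^{(1)}\in\D_2$ is arbitrary. Let $\Hist_k$ denote the history before period $k$, which determines $Y^{(1)},\dots,Y^{(k)}$. Each period has three parts.

\medskip\noindent\textbf{Placement.} Let $I_k=\{\ell\ge1:\lfloor k/2\rfloor\le\ell\le k\}$ and $\Gamma_k=\sum_{\ell\in I_k}\gamma_\ell$. The nodes form the sliding average
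\begin{equation}\label{eq:avg}
\bar Y^{(k)}=\frac1{\Gamma_k}\sum_{\ell\in I_k}\gamma_\ell Y^{(\ell)}\in\D_2 .
\end{equation}
Given $\Hist_k$, each node $v$ draws its contents $x_v^{(k)}\in\D_1^v$ with mean $\bar y_v^{(k)}$, independently of the other nodes. This gives the allocation $X^{(k)}$.

\medskip\noindent\textbf{Measurement.} Each arrival of a request $(i,p)$ launches a control message along $p$. The message adds up the values $y^{(k)}_{vi}$ of the nodes it visits, and turns back when the total exceeds $1$ or the path ends. On the way back, it tells each node the total cost of the edges crossed since turning. Node $v$ adds up what it is told about item $i$ during the period and divides by $T$, obtaining $z^{(k)}_{vi}$.

The message crosses hop $a=(i,p,j)$ exactly when $s_a(Y^{(k)})\le1$, and then $w_a$ is included in the reports to $p_1,\dots,p_j$. So, if $N_a^{(k)}$ counts the arrivals of $(i,p)$ in period $k$, the matrix of measurements is
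\begin{equation}\label{eq:Z}
Z^{(k)}=\frac1T\sum_aN_a^{(k)}w_a\,\theta_a^{(k)}B_a,\qquad\text{where}\quad\theta_a^{(k)}=\id[s_a(Y^{(k)})\le1].
\end{equation}

\noindent\textbf{Adaptation.} Each node adds $\gamma_kz_v^{(k)}$ to its row and takes the Euclidean projection onto $\D_2^v$. Since $\D_2$ is a product set, this amounts to
\begin{equation}\label{eq:step}
Y^{(k+1)}=\Proj_{\D_2}\big(Y^{(k)}+\gamma_kZ^{(k)}\big).
\end{equation}

\subsection{Randomized Rounding}
Our analysis holds for any way of drawing cache contents with the required means. The following lemma shows that one exists. Number the items $1,\dots,|\C|$.

\begin{lemma}[Madow~\cite{Madow}]\label{lem:round}
Let $y\in\D_2^v$, let $\sigma_i=y_1+\dots+y_i$ with $\sigma_0=0$, and let $U$ be uniform on $[0,1)$. Then $x_i=\lfloor\sigma_i+U\rfloor-\lfloor\sigma_{i-1}+U\rfloor$ defines a random vector $x\in\D_1^v$ with mean $y$.
\end{lemma}
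\begin{proof}
As $0\le y_i\le1$, we have $x_i\in\{0,1\}$, with $x_i=1$ if $y_i=1$. The sum of the $x_i$ telescopes to $\lfloor c_v+U\rfloor=c_v$. Finally, $\E\lfloor\sigma+U\rfloor=\sigma$ for every real $\sigma$, so $\E x_i=y_i$.
\end{proof}

This is the distribution built by Algorithm~2 of~\cite{IY}: item $i$ is chosen when $(\sigma_{i-1},\sigma_i]$ contains a point of a uniformly shifted copy of the integers.

\subsection{The Optimality Guarantee}
Let $W$ be the largest edge cost, and let $\Lambda=\max_{v,i}\sum_{p:\,(i,p)\in\R,\,v\in p}\lambda_{(i,p)}$. We use the same constants as~\cite{IY}:
\[
D^2=2|V|\max_vc_v,\qquad M^2=W^2|V|^3|\C|\,(\Lambda^2+\Lambda/T).
\]
Any two states are within distance $D$, since their rows are nonnegative and have squared norm at most $c_v$. Also $\E\|Z^{(k)}\|^2\le M^2$, since each of the $|V||\C|$ entries of $Z^{(k)}$ is at most $W|V|/T$ times a Poisson variable of mean at most $\Lambda T$.

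\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:model}, the algorithm of Section~\ref{sec:alg} satisfies, for every $k\ge1$,
\[
\E[F(X^{(k)})]\ge\Big(1-\frac1e\Big)\big(F(X^*)-\varepsilon_k\big),
\qquad\text{where}\quad
\varepsilon_k=\frac{D^2+M^2\sum_{\ell\in I_k}\gamma_\ell^2}{2\Gamma_k}.
\]
In particular, if $\gamma_k=\Theta(1/\sqrt k)$, then $\varepsilon_k=O(1/\sqrt k)$ and
\[
\liminf_{k\to\infty}\E[F(X^{(k)})]\ge\Big(1-\frac1e\Big)\max_{X\in\D_1}F(X).
\]
\end{thm}

\begin{proof}
Define the \emph{credit} of hop $a=(i,p,j)$ in period $\ell$ as
\[
r_a^{(\ell)}=h_a(X^*)-\theta_a^{(\ell)}\,s_a\big(X^*-Y^{(\ell)}\big).
\]
If $\theta_a^{(\ell)}=0$, then $r_a^{(\ell)}\le1<s_a(Y^{(\ell)})$. If $\theta_a^{(\ell)}=1$, then $r_a^{(\ell)}\le s_a(Y^{(\ell)})\le1$, because $h_a(X^*)\le s_a(X^*)$. Since $s_a$ is linear, the average credit $\bar r_a=\Gamma_k^{-1}\sum_{\ell\in I_k}\gamma_\ell r_a^{(\ell)}$ satisfies
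\begin{equation}\label{eq:two}
\bar r_a\le1\qquad\text{and}\qquad\bar r_a\le s_a(\bar Y^{(k)}).
\end{equation}
The nodes $p_1,\dots,p_j$ are distinct and draw their contents independently. So, when $\bar r_a\ge0$,
\begin{equation}\label{eq:hit}
\E[h_a(X^{(k)})\mid\Hist_k]
=1-\prod_{m=1}^j\big(1-\bar y^{(k)}_{p_mi}\big)
\ge1-e^{-s_a(\bar Y^{(k)})}
\ge1-e^{-\bar r_a}
\ge\Big(1-\frac1e\Big)\bar r_a ,
\end{equation}
as $1-e^{-r}$ lies above its chord on $[0,1]$. When $\bar r_a<0$, the inequality between the two ends of~\eqref{eq:hit} is trivial.

We now add up the credits. The count $N_a^{(\ell)}$ has mean $\lambda_aT$ and is independent of $\Hist_\ell$, so~\eqref{eq:gain} and~\eqref{eq:Z} give the identity
\begin{equation}\label{eq:total}
\E\sum_a\lambda_aw_a\,r_a^{(\ell)}=F(X^*)-\E\big\langle Z^{(\ell)},X^*-Y^{(\ell)}\big\rangle .
\end{equation}
Let $d_\ell=\E\|Y^{(\ell)}-X^*\|^2\le D^2$. The projection in~\eqref{eq:step} does not increase the distance to $X^*\in\D_2$, so expanding the square yields
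\[
2\gamma_\ell\,\E\big\langle Z^{(\ell)},X^*-Y^{(\ell)}\big\rangle\le d_\ell-d_{\ell+1}+\gamma_\ell^2M^2 .
\]
Summing over $\ell\in I_k$, dividing by $2\Gamma_k$, and using~\eqref{eq:total}, we get
\begin{equation}\label{eq:sum}
\E\sum_a\lambda_aw_a\,\bar r_a\ge F(X^*)-\varepsilon_k .
\end{equation}
The first claim follows by multiplying~\eqref{eq:hit} by $\lambda_aw_a$, summing over $a$, and taking expectations. For the second, $\gamma_k=\Theta(1/\sqrt k)$ gives $\sum_{\ell\in I_k}\gamma_\ell^2=O(1)$ and $\Gamma_k=\Theta(\sqrt k)$.
\end{proof}

\subsection{Comparison with the Relaxation Argument}\label{sec:compare}
The earlier route~\cite{IY,Karimi,SiSalem} introduces $L(Y)=\sum_a\lambda_aw_a\min\{1,s_a(Y)\}$. In its leanest form, with the quoted convergence theorem unpacked, it establishes that
\begin{enumerate}
\item[(a)] $L\ge F$ on allocations;
\item[(b)] $L$ is concave, so that Jensen's inequality applies to the average~\eqref{eq:avg};
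\item[(c)] the conditional mean of $Z^{(\ell)}$ is a subgradient of $L$, jointly in all nodes and also at points where $L$ is not differentiable;
\item[(d)] rounding a state $Y$ gives expected gain at least $(1-1/e)L(Y)$;
\item[(e)] squared distances telescope.
\end{enumerate}
Our proof keeps (e) and the scalar estimate behind (d), and both routes need a rounding lemma. The function $L$ and steps (a)--(c) are replaced by the two-case check that leads to~\eqref{eq:two}.

The convergence of $L$, which is Theorem~3 of~\cite{IY}, becomes a by-product. To derive~\eqref{eq:two} and~\eqref{eq:sum}, we used only that $X^*\in\D_2$ and that $h_a(X^*)$ is at most $1$ and at most $s_a(X^*)$. We may thus replace $X^*$ by a maximizer $Y^*$ of $L$ over $\D_2$, the number $h_a(X^*)$ by $\min\{1,s_a(Y^*)\}$, and $F(X^*)$ by $L(Y^*)$. Then~\eqref{eq:two} and~\eqref{eq:sum} give $\E[L(\bar Y^{(k)})]\ge L(Y^*)-\varepsilon_k$.

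\subsection{Necessity of the Lower Limit}
Theorem~4 of~\cite{IY} has $\lim$ where Theorem~\ref{thm:main} has $\liminf$. The proof given there does not address whether the limit exists, and in general it does not.

\begin{thm}\label{thm:nolimit}
There are an instance with three nodes and three items, an initial state, and deterministic step sizes $\gamma_k=\Theta(1/\sqrt k)$ for which $\E[F(X^{(k)})]$ does not converge.
\end{thm}

The proof is in Appendix~\ref{app:nolimit}. In the example $\gamma_k\sqrt k$ oscillates, and we make no claim about convergence for regular schedules such as $\gamma_k=1/\sqrt k$.

\section{Conclusions}\label{sec:conclusions}
For fixed paths and Poisson demand of constant rates, the guarantee of Ioannidis and Yeh follows from two linear inequalities per hop, the usual rounding estimate, and one telescoping sum. The greedy path replication heuristic of~\cite{IY} uses similar hop-by-hop measurements, but has no projection step, so our bound on the total credit does not apply to it. It would be interesting to find a substitute for that bound.

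\appendix
\section{Proof of Theorem~\ref{thm:nolimit}}\label{app:nolimit}
Take a path $p=(v_1,v_2,v_3)$ and three items, each requested along $p$ at rate $1$. Node $v_3$ is the source of all three items, and $v_1$ and $v_2$ have capacity $1$. Set $w_{v_2v_1}=0$, $w_{v_3v_2}=1$, and $T=1$, and start $v_1$ and $v_2$ with equal rows. By~\eqref{eq:Z}, these two nodes make the same measurements. They therefore always share a row $y^{(k)}$ in the probability simplex $\Delta\subset\mathbb{R}^3$, and
\[
y^{(k+1)}=\Proj_\Delta\big(y^{(k)}+\gamma_kz^{(k)}\big),\qquad
z_i^{(k)}=N_i^{(k)}\,\id[y_i^{(k)}\le1/2],
\]
where the $N_i^{(k)}$ are independent Poisson variables of mean $1$. By~\eqref{eq:gain}, $\E[F(X^{(k)})]=2-q_k$, where $q_k=\E\|\bar y^{(k)}\|^2\in[0,1]$. We will make $q_k$ oscillate.

Let $\Omega=\{y\in\Delta:\max_iy_i\le1/2\}$ and $Q_k=\E\big[\|y^{(k)}\|^2\,\id[y^{(k)}\in\Omega]\big]$. For every $b\in\Omega$, the entries of $y^{(k)}-b$ sum to zero, so
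\begin{equation}\label{eq:drift}
\big\langle\E[z^{(k)}\mid\Hist_k],\,y^{(k)}-b\big\rangle=-\sum_{i:\,y_i^{(k)}>1/2}\big(y_i^{(k)}-b_i\big)\le0 .
\end{equation}
We also have $\E[\|z^{(k)}\|^2\mid\Hist_k]\le6$. The first lemma says that small steps freeze the state.

\begin{lemma}\label{lem:slow}
If $\gamma_k=\eta/\sqrt m$ for $m\le k\le2m$, then $q_{2m}\ge Q_m-5\eta$.
\end{lemma}
\begin{proof}
Condition on $\Hist_m$ and suppose that $y^{(m)}\in\Omega$. By~\eqref{eq:drift} with $b=y^{(m)}$, each step adds at most $6\eta^2/m$ to the mean of $\|y^{(k)}-y^{(m)}\|^2$. Hence $\|\bar y^{(2m)}-y^{(m)}\|$ has mean at most $\sqrt6\,\eta$. Now use $\|\bar y^{(2m)}\|^2\ge\|y^{(m)}\|^2-2\|\bar y^{(2m)}-y^{(m)}\|$ and $2\sqrt6<5$.
\end{proof}

The second lemma says that larger steps make the state wander, so that averaging reduces its norm.

\begin{lemma}\label{lem:fast}
Let $\delta=10^{-6}$. There is an $n_*$ such that, if $n\ge n_*$ and $\gamma_k=1/\sqrt n$ for $n\le k\le2n$, then $Q_m\ge q_{2n}+3\delta$ for some $m\in[n,2n]$, whatever the earlier step sizes.
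\end{lemma}
\begin{proof}
Write $\gamma=1/\sqrt n$ and $o=(\frac13,\frac13,\frac13)$, and let $\Pi$ be the orthogonal projection onto the vectors whose entries sum to zero. Put $u^{(k)}=y^{(k)}+\gamma\Pi z^{(k)}$, so that $y^{(k+1)}=\Proj_\Delta(u^{(k)})$, and put $f^{(k)}=u^{(k)}-y^{(k+1)}$. As $y^{(k+1)}$ is the point of $\Delta$ nearest to $u^{(k)}$, we have $\langle f^{(k)},b-y^{(k+1)}\rangle\le0$ for all $b\in\Delta$. Since $\Delta$ contains the planar disk of radius $1/3$ about $o$, this gives $\langle f^{(k)},y^{(k+1)}-o\rangle\ge\|f^{(k)}\|/3$. Together with~\eqref{eq:drift} for $b=o$, we obtain
\[
\E\|y^{(k+1)}-o\|^2+\tfrac23\E\|f^{(k)}\|
\le\E\|u^{(k)}-o\|^2
\le\E\|y^{(k)}-o\|^2-\tfrac\gamma3\prob[y^{(k)}\notin\Omega]+6\gamma^2 .
\]
Summing, and using $\|y^{(n)}-o\|\le1$ and $(n+1)\gamma^2\le2$, we get
\begin{equation}\label{eq:push}
\sum_{k=n}^{2n}\Big(\gamma\,\prob[y^{(k)}\notin\Omega]+\E\|f^{(k)}\|\Big)\le40 .
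\end{equation}

Now write $y^{(k+1)}-y^{(k)}=\gamma\Pi N^{(k)}-g^{(k)}$, where $g^{(k)}=\gamma\Pi(N^{(k)}-z^{(k)})+f^{(k)}$. At most one entry of $y^{(k)}$ exceeds $1/2$, so $\E\|N^{(k)}-z^{(k)}\|=\prob[y^{(k)}\notin\Omega]$. Thus~\eqref{eq:push} gives $\sum_{k=n}^{2n}\E\|g^{(k)}\|\le40$.

The vectors $\Pi N^{(k)}$ are i.i.d., centered, and have identity covariance in their plane. A standard planar Gaussian has mean norm $\sqrt{\pi/2}>1$. By the central limit theorem, a sum of $t$ of these vectors therefore has mean norm at least $\sqrt t$ once $t$ is large. For $t=\lfloor n/10^4\rfloor$ and large $n$, the triangle inequality gives
\[
2\sum_{k=n}^{2n}\E\|y^{(k)}-\bar y^{(2n)}\|
\ge\sum_{k=n}^{2n-t}\E\|y^{(k+t)}-y^{(k)}\|
\ge(n-t)\sqrt{t/n}-40t
\ge0.004\,(n+1).
\]
By the Cauchy--Schwarz inequality, the average of $\E\|y^{(k)}-\bar y^{(2n)}\|^2$ over $k\in[n,2n]$ is at least $0.002^2=4\delta$. Since $\bar y^{(2n)}$ is the unweighted mean of these $y^{(k)}$, the average of $\E\|y^{(k)}\|^2$ is at least $q_{2n}+4\delta$. By~\eqref{eq:push}, the average of $Q_k$ is smaller by at most $40/\sqrt n$, which is below $\delta$ for large $n$.
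\end{proof}

We choose the step sizes in stages, beginning with $\gamma_k=1/\sqrt k$ for $k<n_*$. At the start of a stage, let $n_0\ge n_*$ be the first period whose step size is not yet fixed, and let $n_j=3^jn_0$. Tentatively set $\gamma_k=1/\sqrt{n_j}$ for $n_j\le k<n_{j+1}$ and all $j\ge0$. As $q_k$ is bounded, some $j$ has $q_{2n_{j+1}}\ge q_{2n_j}-\delta$. By Lemma~\ref{lem:fast}, some $m\in[n_{j+1},2n_{j+1}]$ then has $Q_m\ge q_{2n_j}+2\delta$.

Keep the tentative step sizes before period $m$. This fixes both $Q_m$ and $q_{2n_j}$, because $2n_j<m$. End the stage by setting $\gamma_k=\delta/(5\sqrt m)$ for $m\le k\le2m$. Lemma~\ref{lem:slow} gives
\[
q_{2m}\ge q_{2n_j}+\delta .
\]
This happens in every stage, so $(q_k)$ is not a Cauchy sequence. Finally, $\delta/5\le\gamma_k\sqrt k\le\sqrt3$ for all $k$, so $\gamma_k=\Theta(1/\sqrt k)$. \qed

\end{document}
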